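\documentclass[11pt]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amssymb,enumerate}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\sunam}{\mathbf{S}}
\newcommand{\wunam}{\mathbf{W}}
\newcommand{\cond}{\mathbf{C}}
\newcommand{\cons}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Mar}{\mathcal{M}}
\newcommand{\Sym}{\mathcal{I}}
\newcommand{\Len}{\mathcal{L}}
\newcommand{\unif}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\Kem}{Kem}
\newcommand{\hl}[1]{\textnormal{\textbf{#1}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{eg}[thm]{Example}

\begin{document}

\title{Votewise distance rationalization of Condorcet rules}
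\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dodgson's rule elects the candidates nearest to being a Condorcet winner, and it is not homogeneous: cloning the electorate can change the result. We show that another choice of votewise distance can remove this defect only by creating many ties. We assume at least four candidates, a neutral metric on rankings, and symmetric monotone norms, which may depend arbitrarily on the number of voters. If the rule electing the nearest Condorcet winner is homogeneous, then it ties all candidates on a nonempty open set of vote distributions. With an $\ell^p$ norm, $p<\infty$, it is never homogeneous.

Under the same assumptions we then study rules that rank the top $s$ candidates using the unanimity, qualified majority or Condorcet consensus of size $s$. Suppose that such a rule is homogeneous, extends the Condorcet consensus and has no open set of ties. Then it ranks all candidates, its consensus is unanimity, and its metric is an increasing function of the inversion metric. Moreover it returns only Kemeny rankings on a fixed neighbourhood of the uniform distribution. For $\ell^p$ norms with $p<\infty$ it equals Kemeny's rule on every election, and we obtain a corresponding characterization of the single-winner Kemeny rule.
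\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

A candidate who beats every rival by a majority has a strong claim to be elected, but such a candidate need not exist. There are many proposals for deciding the remaining elections, and it is natural to look for a principle that selects among them.

One such principle is \emph{distance rationalization}. We specify some elections whose outcome is beyond dispute, called the \emph{consensus}, and give every other election the outcomes of the consensus elections nearest to it. Almost every rule arises in this way if the distance is unrestricted \cite{CaNi1986,EFS2015,HW}. Elkind, Faliszewski and Slinko \cite{EFS2015} therefore introduced \emph{votewise} distances, which measure the change in each vote and combine the results using a norm. They showed that this is a real restriction, since Single Transferable Vote has no such description for the usual consensuses. Two classical Condorcet rules do have one. Both count swaps of adjacent candidates: Kemeny's rule counts those needed to reach unanimity, and Dodgson's rule those needed to produce a Condorcet winner.

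Kemeny's rule has many good properties \cite{YoLe1978}. Dodgson's rule is not even homogeneous, as Fishburn \cite{Fish1977} discovered, and four candidates suffice for this failure \cite{Bran2009}. Hadjibeyli and Wilson \cite{HW} found the same failure for the Hamming distance. They concluded from these two examples that votewise distances are poorly suited to the Condorcet consensus, and in \cite{HW2} they raised a further concern, that $\ell^1$-votewise distances can produce large sets of ties. On the other hand, the $\ell^\infty$ version of Dodgson's rule is homogeneous \cite{EFS2011,EFS2015}. This leaves open whether some other metric or norm gives a satisfactory rule, and more generally whether Kemeny's rule has any serious competitor among votewise Condorcet rules.

\subsection{Our contribution}\label{ss:contrib}
We address these questions for all neutral metrics and all families of symmetric monotone norms, with any fixed number $m\geq4$ of candidates. No relation is assumed between the norms used for different numbers of voters. Section~\ref{s:defs} gives the definitions, in the framework of \cite{HW}, where a rule of size $s$ ranks the top $s$ candidates.

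Section~\ref{s:cond} turns the conclusion of Hadjibeyli and Wilson into an impossibility theorem. A homogeneous rule obtained from the Condorcet consensus has ties on an open set of vote distributions, whatever its size (Theorem~\ref{thm:size}). For $s=1$, every majority tournament without a Condorcet winner occurs on an open set where \emph{all} candidates tie (Theorem~\ref{thm:choice}).

Section~\ref{s:unam} treats the unanimity and qualified majority consensuses. Among these, only unanimity on complete rankings can yield a rule extending the Condorcet consensus of the same size. When it does, the metric must be an increasing function of the inversion metric. If the rule is also homogeneous, it returns only Kemeny rankings near the uniform distribution (Theorem~\ref{thm:rigid}).

Section~\ref{s:kemeny} combines these results. For $\ell^p$ norms with $p<\infty$, they characterize Kemeny's rule on all elections, in both its ranking and its single-winner form. For general norms we prove agreement with Kemeny's rule only on a neighbourhood of the uniform distribution, unless a further invariance property is assumed. The closest earlier characterization is that of Young and Levenglick \cite{YoLe1978}. It does not assume a distance, but it uses consistency, which votewise rules need not satisfy, and a Condorcet axiom that also constrains elections with majority cycles. Our Condorcet axiom applies only when the majority relation itself determines the outcome.

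\section{Basic definitions}\label{s:defs}

Throughout, $C$ is a fixed set of $m\geq4$ candidates.

\begin{defn}
A \hl{ranking} is a bijection $\rho$ from the positions $\{1,\dots,m\}$ to $C$, position $1$ being the top. An \hl{$s$-ranking} is a list of $s$ distinct candidates. An \hl{election} $E$ is a list of $n\geq1$ rankings, called votes, and $kE$ consists of $k$ copies of each vote. The \hl{distribution} of $E$ records the proportion of votes of each type. The \hl{margin} $M(a,b)$ is the number of votes with $a$ above $b$ minus the number with $b$ above $a$. Margins of distributions are defined using proportions.
\end{defn}

Open sets of distributions are taken relative to the probability simplex. The uniform distribution is denoted by $\unif$.

\begin{remark}\label{r:mcg}
The two votes $ab\,z_1\cdots z_{m-2}$ and $z_{m-2}\cdots z_1\,ab$ raise $M(a,b)$ by $2$ and affect no other pair \cite{McGa1953}. Hence every sufficiently small antisymmetric matrix is the margin matrix of a distribution close to $\unif$. Also, let $n$ be even and let $T\geq1$ be an integer with $T/n$ sufficiently small in terms of $m$. Then any even margins of absolute value at most $4T$ occur in an election with $n$ votes that contains each ranking at least $T$ times. To see this, take the required pairs, add $T$ copies of each ranking, and fill up with pairs of opposite rankings.
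\end{remark}

\begin{defn}
A \hl{rule of size $s$} assigns to each election a nonempty set of $s$-rankings, its \hl{outcomes}. All our rules ignore the order of the votes. A rule $R$ is \hl{homogeneous} if $R(kE)=R(E)$ for all $k$ and $E$. It is \hl{decisive} if every nonempty open set of distributions contains the distribution of an election with a unique outcome.
\end{defn}

Rules of size $1$ are \hl{social choice rules}. Rules of size $m$ are \hl{social welfare rules}, and we identify size $m-1$ with size $m$.

\subsection{Consensus}

\begin{defn}
A \hl{consensus} $\cons$ of size $s$ assigns disjoint sets of elections $\cons_r$ to the $s$-rankings $r$. We use the following consensuses from \cite{HW}.
\begin{itemize}
\item \hl{Unanimity} $\sunam^s$: all votes begin with $r$. We write $\wunam=\sunam^1$ and $\sunam=\sunam^m$.
\item \hl{Qualified majority} $\sunam^{(\alpha,s)}$, where $1/2\leq\alpha<1$: more than $\alpha n$ votes begin with $r$.
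\item \hl{Condorcet} $\cond^s$: each candidate in $r$ has positive margin over all later candidates in $r$ and all candidates outside $r$. We write $\cond=\cond^1$.
\end{itemize}
A rule of size $s$ is a \hl{Condorcet rule} if $R(E)=\{r\}$ whenever $E\in\cond^s_r$. For such $E$ we call $r$ the \hl{Condorcet winner} if $s=1$, and the \hl{Condorcet ranking} if $s=m$.
\end{defn}

\subsection{Distances}

\begin{defn}
Let $d$ be a metric on rankings and let $N_n$ be a norm on $\reals^n$ for each $n$. The \hl{votewise distance} between elections with $n$ votes is
$$d^N(E,E')=N_n\bigl(d(\rho_1,\rho_1'),\dots,d(\rho_n,\rho_n')\bigr),$$
and elections of different sizes are at infinite distance. We call $d^N$ \hl{admissible} if
\begin{itemize}
\item $d$ is \hl{neutral}, that is, invariant under renaming the candidates;
\item each $N_n$ is \hl{symmetric}, that is, invariant under permuting coordinates;
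\item each $N_n$ is \hl{monotone}, that is, nondecreasing in each coordinate on the nonnegative orthant.
\end{itemize}
We write $d^p$ when every $N_n$ is the $\ell^p$ norm.
\end{defn}

From now on $d^N$ is admissible, and $d$ is scaled so that its least positive value is $1$.

\begin{remark}\label{r:avg}
By neutrality, $w(\tau):=d(\rho,\rho\tau)$ depends only on the permutation $\tau$ of positions. Symmetry of $d$ gives $w(\tau)=w(\tau^{-1})$. By symmetry and convexity of $N_n$, replacing some coordinates of a vector by their mean does not increase its norm. We call this operation \hl{averaging}.
\end{remark}

\subsection{Combining consensus and distance}

\begin{defn}
A \hl{repair} of $r$ in $E$ is an election $E'\in\cons_r$ with as many votes as $E$. Its \hl{cost} is $d^N(E,E')$. The \hl{score} $|r|_E$ is the least cost of a repair, and the rule $\R(\cons,d^N)$ returns the $s$-rankings of least score.
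\end{defn}

\begin{eg}
The \hl{inversion metric} $d_K$ counts the pairs on which two rankings disagree. The \hl{discrete metric} $d_H$ equals $1$ on distinct rankings. \hl{Kemeny's rule} is $\Kem=\R(\sunam,d_K^1)$, \hl{Dodgson's rule} is $\R(\cond,d_K^1)$, and the \hl{voter replacement rule} \cite{EFS2012} is $\R(\cond,d_H^1)$.
\end{eg}

\begin{remark}
Allowing pseudometrics would give no further Condorcet rules. Suppose that $d(\rho,\rho')=0$ and that $\rho,\rho'$ disagree on $\{a,b\}$. Add to each the votes $ab\cdots$ and $ba\cdots$, with a common tail. The two resulting elections have the same scores, but their Condorcet rankings begin differently.
\end{remark}

\section{The Condorcet consensus}\label{s:cond}

In this section $R=\R(\cond^s,d^N)$. We show that homogeneity forces the norm to ignore the number of changed votes over some range. The basic tool is an election in which two outcomes are comparable in cost, although after cloning one of them requires far fewer changes.

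\subsection{Moves}

\begin{defn}
A \hl{move} is a nonidentity permutation $\tau$ of positions. It changes a vote $\rho$ to $\rho\tau$ at cost $w(\tau)$, and is \hl{cheap} if $w(\tau)=1$. Candidate $a$ \hl{passes} $b$ if $a$ is below $b$ before the move and above $b$ afterwards. Let $F\geq1$ be the largest number of candidates that one candidate passes in a cheap move. For $0\leq j\leq n$ put
$$\phi_n(j)=N_n(\underbrace{1,\dots,1}_{j},0,\dots,0).$$
\end{defn}

\begin{remark}
Suppose that $r$ requires $a$ to beat $b$, and $M(b,a)\geq0$. In every repair of $r$, candidate $a$ passes $b$ in at least $\lfloor M(b,a)/2\rfloor+1$ votes. We call this number the \hl{need} of $a$ against $b$. A repair changing at least $j$ votes costs at least $\phi_n(j)$. Applying at most $j$ cheap moves, always to different votes, costs at most $\phi_n(j)$ and alters each margin by at most $2j$.
\end{remark}

\begin{prop}\label{prop:rise}
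Suppose that some candidate passes $f\geq1$ others in the move $\tau$. Choose a candidate $a$ and $f$ opponents. There is a vote on which $\tau$ makes $a$ pass all these opponents while nobody passes $a$. There is also a vote on which $\tau^{-1}$ makes all these opponents pass $a$ while $a$ passes nobody. In both cases the other candidates may fill the remaining positions in any order.
\end{prop}
\begin{proof}
Who passes whom depends only on the move and the initial positions. Place $a$ in a position whose occupant passes the most candidates, and the opponents in positions that it passes. Anyone passing $a$ would also pass everyone whom $a$ passes, contradicting maximality. Undoing this change gives the second statement.
\end{proof}

We say that $a$ \hl{rises past} or \hl{sinks below} the opponents, respectively. Our constructions use four candidates $b,c,x,y$, and we call the rest \hl{spectators}. A word such as $bcxy$ denotes the ranking that continues with the spectators in a fixed order. When used as an outcome, it denotes the first $s$ entries of that ranking.

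\subsection{Plateaus}

\begin{defn}
The family $N$ \hl{has plateaus} if for each $\eps>0$ there are $0<\lambda<\lambda'<\eps$ and $n_1\geq1$ such that $\phi_n$ is constant on the integers in $[\lambda n,\lambda'n]$ whenever $n_1$ divides $n$.

It \hl{grows slowly} if there is $\Lambda\geq1$ with the following property. For each integer $L\geq1$ and each $\eps>0$, there are an even $n$ and an integer $j\geq1$ with $Lj\leq\eps n$ and $\phi_n(Lj)\leq\Lambda\phi_n(j)$.
\end{defn}

\begin{prop}\label{prop:ties}
If $R$ is homogeneous and $N$ has plateaus, then $R$ is not decisive. If also $s=1$, then for each tournament $\Gamma$ on $C$ with no Condorcet winner, $R$ elects all candidates on a nonempty open set of distributions with majority relation $\Gamma$.
\end{prop}
\begin{proof}
Take $\lambda,\lambda',n_1$ as in the definition, with $\lambda'$ small. We define an open set $U$ by requiring every ranking to have probability greater than $\lambda'$, together with conditions on the margins.

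For $s=1$, require that the majority relation be $\Gamma$, that each candidate have a defeat by more than $2\lambda$, and that the margins of its defeats total less than $2\lambda'$. These conditions can be met: give margin $\lambda+\lambda'$ to one arc into each candidate, and tiny margins to all other arcs. For $s\geq2$, require that $M(b,c)$ and $M(x,b)$ lie in $(2\lambda,2\lambda')$, and that every other pair be ordered as in $bcxy$ by a margin greater than $2\lambda'$. In both cases $U$ is nonempty by Remark~\ref{r:mcg}.

Consider an election with distribution in $U$. By homogeneity we may assume that $n$ is a large multiple of $n_1$. Each candidate has a defeat by more than $2\lambda n$, so every score is at least $\phi_n(\lceil\lambda n\rceil)$. Any outcome that can be repaired by at most $\lambda'n$ cheap moves attains this bound, and therefore wins. For $s=1$ every candidate can be so repaired, by rising past each of its conquerors as often as needed. For $s\geq2$ we can so repair $bcxy$ by letting $b$ rise past $x$, and $cxby$ by letting $b$ sink below $c$.
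\end{proof}

The next proof uses slow growth to find a scale at which expensive moves give no advantage.

\begin{prop}\label{prop:scale}
Suppose that $R$ is homogeneous and $N$ grows slowly. If $F=1$, or if $F=2$ and $s=1$, then $N$ has plateaus.
\end{prop}
\begin{proof}
Choose $0<\eta\leq1$ so that every move that is not cheap costs at least $1+\eta$. Choose $L$ with $(L/4)^\eta>\Lambda$. For small $\eps$, take $n$ and $j$ from the definition of slow growth. Let $T$ minimize $\phi_n(t)/t^\eta$ over the integers $j\leq t\leq Lj$. For $j\leq t\leq4j$ we have
$$\frac{\phi_n(t)}{t^\eta}\geq\frac{\phi_n(j)}{(4j)^\eta}>\frac{\phi_n(Lj)}{(Lj)^\eta},$$
so $4j<T\leq\eps n$. Minimality and concavity of $t\mapsto t^\eta$ now give
\begin{equation}\label{eq:scale}
\phi_n(T)\leq\Bigl(\frac Ti\Bigr)^{\eta}\phi_n(i)\leq\Bigl(1+\eta\,\frac{T-i}{i}\Bigr)\phi_n(i)\qquad(T/2\leq i\leq T).
\end{equation}

By Remark~\ref{r:mcg} there is an election $E$ with $n$ votes, containing each ranking at least $T$ times, with the following margins.
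\begin{itemize}
\item If $F=1$, then $M(b,c)=2(T-1)$, $M(x,b)=2$ and $M(y,b)=2(T-3)$.
\item If $F=2$, then $M(x,c)=2(T-1)$, $M(y,x)=4T$, $M(c,b)=2$ and $M(x,b)=M(y,b)=2(T-2)$.
\end{itemize}
Every unlisted pair is ordered as in $bcxy$, with margin $4T$. Let $r=bcxy$ and $r'=cxyb$. In both cases every outcome other than $r$ must overturn a margin of at least $2(T-1)$. We can repair $r'$ by $T$ cheap moves, letting $b$ sink below $c$ if $F=1$, and $c$ rise past $x$ if $F=2$. Thus $|r'|_E\leq\phi_n(T)$.

To repair $r$, candidate $b$ must meet needs totalling $FT$ against $F+1$ opponents. Suppose that a repair changes $i$ votes, and that $i'$ of the moves are not cheap. Then $Fi+i'\geq FT$. If $i\geq T$, the cost is at least $\phi_n(T)$. If $i<T$, then $i\geq i'\geq T-i$, and averaging the nonzero coordinates bounds the cost below by $(1+\eta i'/i)\phi_n(i)$. By \eqref{eq:scale} this is again at least $\phi_n(T)$. Hence $|r|_E\geq|r'|_E$, and some outcome other than $r$ wins in $E$.

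Let $k$ be a multiple of $8$. By homogeneity that outcome wins in $kE$, where its score is at least $\phi_{kn}(k(T-1))$. We now repair $r$ in $kE$ by letting $b$ rise. If $F=1$, this takes $k(T-2)+2$ cheap moves. If $F=2$, let $b$ rise past $\{c,x\}$ in $k/2+1$ votes, past $\{c,y\}$ in $k/2+1$ votes, and past $\{x,y\}$ in $k(T-5/2)$ votes. In both cases we use at most $k(T-5/4)$ cheap moves, so
$$\phi_{kn}\bigl(k(T-1)\bigr)\leq|r|_{kE}\leq\phi_{kn}\bigl(k(T-5/4)\bigr).$$
Since $\phi_{kn}$ is nondecreasing, we may take $\lambda=(T-5/4)/n$, $\lambda'=(T-1)/n$ and $n_1=8n$.
\end{proof}

\subsection{Social choice rules}

\begin{thm}\label{thm:choice}
Let $m\geq4$, let $d^N$ be admissible, and suppose that $\R(\cond,d^N)$ is homogeneous. Then $N$ has plateaus. For each tournament $\Gamma$ with no Condorcet winner, the rule elects all candidates on a nonempty open set of distributions with majority relation $\Gamma$.
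\end{thm}
\begin{proof}
By Proposition~\ref{prop:ties} it suffices to find plateaus. We use the following observation twice. Let $E$ have an even number $n$ of votes, let every candidate other than $b$ suffer a defeat, and suppose that $|c|_E\leq|b|_E$. Then some candidate other than $b$ wins in $E$, and hence in $kE$, where it has a defeat by at least $2k$. Therefore
\begin{equation}\label{eq:clone}
\phi_{kn}(k+1)\leq|b|_{kE}\qquad(k\geq1).
\end{equation}

\emph{The first election.} Take $3$ copies of each ranking in which $b$ is first or second among $b,c,x,y$, and $12$ copies of each in which it is third. Each of these four candidates has mean rank $5/2$ among the four, and by symmetry all margins vanish. Add the four pairs of votes
$$\{xcby,\ ybxc\},\quad\{cybx,\ xbcy\},\quad\{yxbc,\ cbyx\},\quad\{xbyc,\ cybx\}.$$
In the resulting election $E$, candidate $b$ ties with $c,x,y$ but is never below all three. We have $M(x,c)=M(c,y)=M(y,x)=2$, and each of the four beats each spectator by $8$.

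We claim that $|c|_E\leq|b|_E$. To repair $c$, it suffices that it rise past $b$ once and past $x$ twice. The votes that Proposition~\ref{prop:rise} requires are available: if $c$ is to pass $b$, then $b$ is above $c$, and otherwise we can put $b$ above $y$. Thus $|c|_E\leq\phi_n(3)$, which is at most the cost of any repair of $b$ changing three or more votes. No repair of $b$ changes just one vote. If a repair changes exactly two, then $b$ passes at least two candidates in one of its moves, say $\tau$. Use $\tau$ to let $c$ rise past $b$ and $x$, and a cheap move to let it rise past $x$ again. This repairs $c$ at no greater cost, proving the claim.

Thus \eqref{eq:clone} holds. Moving $b$ to the top of two suitable votes repairs it in $kE$, so
$$\phi_{kn}(k+1)\leq2(\max w)\,\phi_{kn}(1).$$
Taking $j=1$ and $k$ large shows that $N$ grows slowly. If $F\leq2$, Proposition~\ref{prop:scale} completes the proof.

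Suppose that $F\geq3$. By Proposition~\ref{prop:rise} there are a cheap move $\tau$ and four positions such that $\tau$ makes the first of their occupants the last of the four. Suppose also that the second or third occupant improves its rank among the four. Put $b$ in that position, and put $c,x,y$ in the other three in each of three cyclically shifted arrangements. Applying $\tau$ to these three votes raises the margin of $b$ over each of $c,x,y$ by twice the improvement in rank. Candidate $b$ still beats the spectators. So \eqref{eq:clone} gives $\phi_{kn}(k+1)\leq\phi_{kn}(3)$ for all $k$. This provides a plateau for any $0<\lambda<\lambda'\leq1/n$, with $n_1$ a sufficiently large multiple of $n$.

\emph{The second election.} In the remaining case $\tau$ exchanges the ranks of the first and fourth occupants, and preserves the ranks of the other two. Take $2$ copies of each ranking in which $b$ lies between $x$ and $y$. This set of rankings is closed under reversal, so all margins vanish. Add
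$$\{xbcy,\ ybcx\},\quad\{cxby,\ ybcx\},\quad\{cybx,\ xbcy\},\quad\{xbyc,\ cybx\},$$
and now let $E$ denote this election and $n$ its number of votes. Candidate $b$ ties with $x$ and $y$ and always lies between them, so $|b|_E\geq\phi_n(2)$. Also $M(b,c)=M(c,x)=M(c,y)=2$, and each of the four beats each spectator by $8$.

The move $\tau$ can turn the relative order $x,b,y,c$ into $c,b,y,x$. Doing this twice repairs $c$, so \eqref{eq:clone} holds. Doing it once, and once with $x$ and $y$ interchanged, repairs $b$ in $kE$ for $k\geq3$. Hence $\phi_{kn}(k+1)\leq\phi_{kn}(2)$ for these $k$, and again $N$ has plateaus.
\end{proof}

\begin{cor}\label{cor:lp}
If $m\geq4$, $d$ is a neutral metric and $1\leq p<\infty$, then $\R(\cond,d^p)$ is not homogeneous.
\end{cor}
\begin{proof}
The function $\phi_n(j)=j^{1/p}$ is strictly increasing.
\end{proof}

\begin{remark}
We may choose $\Gamma$ so that one candidate loses to all others. Theorem~\ref{thm:choice} therefore excludes every homogeneous rule that never elects such a candidate, even if the rule is not decisive. For example, neither Copeland's rule nor the top cycle has the form $\R(\cond,d^N)$ with $d^N$ admissible.
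\end{remark}

\subsection{Rules of larger size}

\begin{thm}\label{thm:size}
Let $m\geq4$ and $1\leq s\leq m$, and let $d^N$ be admissible. Then $\R(\cond^s,d^N)$ is not both homogeneous and decisive.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:choice} we may assume $s\geq2$. Suppose that $R$ has both properties. Let $\omega$ be the least cost of a move in which some candidate passes at least two others. Call a vote \emph{separated} if $b$ and $x$ are not adjacent in it.

If $b$ passes $x$ in a separated vote, the move costs at least $\omega$. Indeed, a candidate between them is either passed by $b$ or passes $x$. So either $b$ passes two candidates, or $x$ does so in the inverse move.

Conversely, $b$ can pass $x$ at cost $\omega$ in a separated vote, and we can decide whether it also passes $c$. Take a move attaining $\omega$ and a position whose occupant passes at least two others. Put $b$ there, and put $x$ in the highest position passed. We can put $c$ in another passed position, or in a position that is not passed if one exists. If none exists, the inverse move sends the top candidate to the bottom. We then use the inverse move with $x$ first, $b$ third and $c$ fourth.

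Let $r=bcyx$ and $r'=cbyx$. Call a pair \emph{heavy} unless it is $\{b,c\}$ or $\{b,x\}$. Take every separated ranking once, together with the separated votes
$$bcyx,\quad bcyx,\quad xcby,\quad yxcb,\quad cxyb,\quad bycx.$$
Here $M(b,c)=M(b,x)=0$, and each heavy pair is ordered as in $bcyx$ by a positive margin. Mixing in small amounts of $xcby$ and $xybc$ shows that there is $\gamma>0$ such that, for all small $\theta>0$, the following conditions define a nonempty open set of distributions.
\begin{itemize}
\item Each separated ranking has probability greater than $\gamma$, and the other rankings have total probability less than $\theta$.
\item Each heavy pair is ordered as in $bcyx$ by a margin greater than $2\gamma$.
\item $7\theta<M(x,b)<9\theta$ and $2\theta<M(c,b)<3\theta$.
\end{itemize}
Take $5\theta<\gamma$. Some election $E$ with distribution in this set has a unique outcome, and by homogeneity we may take $n$ large and even. The need $t$ of $b$ against $x$ then satisfies $3.5\,\theta n<t\leq5\theta n$.

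Consider any repair of $r$ or of $r'$. Keep $t$ of its moves in which $b$ passes $x$, and discard the rest. Fewer than $\theta n$ of the kept moves act on votes that are not separated. Replace all the other kept moves by moves of cost $\omega$ on suitable separated votes, as above. Enough such votes exist, and the cost does not increase. Afterwards $b$ beats $x$, and all heavy pairs keep their direction. If $b$ passes $c$ in none of the replacements, then $M(c,b)$ remains positive and we have repaired $r'$. If it does so in all of them, then the new value of $M(c,b)$ is less than $3\theta n-2(t-2\theta n)<0$, and we have repaired $r$. Hence $|r|_E=|r'|_E$. Using separated votes only, we also see that this score is at most $\omega\phi_n(t)$.

The unique outcome is therefore neither $r$ nor $r'$. Every other outcome must overturn a heavy pair, so
$$\phi_n(\lceil\gamma n\rceil)<\omega\,\phi_n(t).$$
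Since $t<\gamma n$, this forces $\omega>1$, which means $F=1$. Since $\theta$ is arbitrarily small, it also shows that $N$ grows slowly, with $\Lambda=\omega$ and $j=t$. Propositions~\ref{prop:scale} and~\ref{prop:ties} now contradict decisiveness.
\end{proof}

\section{Unanimity and majority}\label{s:unam}

Rules obtained from $\cond^s$ are automatically Condorcet rules. For the other consensuses, this property is a severe restriction.

\subsection{Reduction to strong unanimity}

\begin{remark}\label{r:formula}
For each vote, compute its distance to the nearest ranking beginning with $r$. By neutrality this depends only on the positions in that vote of the candidates in $r$. Under $\sunam^s$ the score of $r$ is the norm of the resulting vector (compare the votewise minimizer property of \cite{HW}). Under $\sunam^{(\alpha,s)}$ we first replace all but the $\lfloor\alpha n\rfloor+1$ smallest entries by $0$. Both statements follow from symmetry and monotonicity of the norm.
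\end{remark}

\begin{prop}\label{prop:reduce}
Let $\cons$ be $\sunam^s$ or $\sunam^{(\alpha,s)}$. If $\R(\cons,d^N)$ is a Condorcet rule, then $\cons=\sunam$.
\end{prop}
\begin{proof}
Suppose that $s\leq m-2$. We adapt Condorcet's classical objection to Borda's rule. Take the five votes $abc,bca,cab,abc,bac$. Give them a common prefix $z$ of $s-1$ other candidates, and put any remaining candidates at the end. This election lies in $\cond^s_{za}$. But $a$ and $b$ occupy the same multiset of positions, so $za$ and $zb$ have equal scores.

It remains to exclude $\sunam^{(\alpha,m)}$. Fix a ranking $r$, and let $r'$ and $\rho$ arise from it by two different adjacent swaps, where $d(r,r')\leq d(r,\rho)$. Take $k$ copies of each of $r$ and $r'$, and one of $\rho$. The Condorcet ranking is $r$. For large $k$ we have $\lfloor\alpha n\rfloor+1\leq2k$, so some optimal repair of $r$ uses only the first $2k$ votes to form its qualified majority. Exchanging the roles of $r$ and $r'$ gives a repair of $r'$ with the same cost. Thus $r$ is not the unique outcome.
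\end{proof}

\subsection{Functions on the symmetric group}

For the rest of this section the consensus is $\sunam$. Identify $C$ with $\{1,\dots,m\}$, so that the rankings form the symmetric group $G$, with identity $e$. Then $d(r,\rho)=w(r^{-1}\rho)$ and $d_K(r,\rho)=\inv(r^{-1}\rho)$, where $\inv$ counts inversions.

The group acts on $\reals^G$ by $(gf)(\rho)=f(g^{-1}\rho)$. On distributions this renames the candidates. We give $\reals^G$ the standard inner product and write $f(\mu)$ for $\langle f,\mu\rangle$. We write $|r|_{n\mu}$ for the score of $r$ in an election with $n$ votes and distribution $\mu$. By neutrality, $|gr|_{n(g\mu)}=|r|_{n\mu}$.

\begin{defn}
Let $M_{ab}(\rho)$ be $1$ if $\rho$ ranks $a$ above $b$, and $-1$ if it ranks $b$ above $a$. Let $\Mar$ be the span of these functions. Let $\Sym$ be the space of functions satisfying $f(\tau)=f(\tau^{-1})$ for all $\tau$. Put
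$$\kappa=\sum_{a<b}M_{ab},\qquad\beta=\sum_{a<b}(b-a)M_{ab}.$$
The \hl{margin matrix} of $\mu\in\reals^G$ has entries $P_{ab}=M_{ab}(\mu)$. For $f\in\Mar$ we also write $f(P)$ for $f(\mu)$.
\end{defn}

\begin{remark}\label{r:lin}
We shall use the following facts.
\begin{enumerate}[(i)]
\item We have $\kappa=\binom m2-2\inv$, and $\beta(\rho)$ differs from $2\sum_i i\rho(i)$ by a constant. So $\kappa$ and $\beta$ lie in $\Sym$, as do $1$ and $\sgn$. The Kemeny rankings of $\mu$ are the $r$ maximizing $\kappa(r^{-1}\mu)$.
\item The indicator function of each level set of $d(g,\cdot)$ lies in $g\Sym$. Hence $|g|_{n\mu}=|g|_{n\mu'}$ whenever $\mu'-\mu\perp g\Sym$.
\item The $M_{ab}$ with $a<b$ are linearly independent, by Remark~\ref{r:mcg}. By duality, for any subspace $\mathcal X$ of $\reals^G$, the margin matrices of elements of $\mathcal X^\perp$ are exactly the antisymmetric matrices annihilated by $\mathcal X\cap\Mar$.
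\end{enumerate}
\end{remark}

The next proof uses standard Fourier analysis on $G$ \cite{Diac1988}. For the use of representation theory to study pairwise margins, see \cite{DEMO2009}.

\begin{prop}\label{prop:fourier}
\leavevmode
\begin{enumerate}[(i)]
\item The space $\Sym\cap\Mar$ is spanned by $\kappa$ and $\beta$.
\item Every vector orthogonal to $\Mar$, $1$ and $\sgn$ is a sum $\sum_{g\in G}z_g$ with $z_g\perp g\Sym+\Mar$.
\end{enumerate}
\end{prop}
\begin{proof}
Realize each irreducible representation $\pi$ of $G$ by real orthogonal matrices, and put $\hat f(\pi)=\sum_\rho f(\rho)\pi(\rho)$. This identifies $\reals^G$ with a product of full matrix algebras, and $\widehat{gf}(\pi)=\pi(g)\hat f(\pi)$. A function lies in $\Sym$ exactly when all its transforms are symmetric.

Since $gM_{ab}=M_{g(a)g(b)}$, the space $\Mar$ is a left ideal isomorphic to $\bigwedge^2\reals^m$. This is the sum of two inequivalent irreducible representations, of dimensions $m-1$ and $\binom{m-1}2$, both at least $3$. Consequently there are subspaces $Z_\pi$ such that $f\in\Mar$ if and only if each $\hat f(\pi)$ vanishes on $Z_\pi$. Here $Z_\pi$ is a hyperplane for those two representations, and is the whole space otherwise. The symmetric matrices vanishing on a hyperplane form a line. Thus $\Sym\cap\Mar$ has dimension $2$, which proves (i).

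For (ii), by taking orthogonal complements it suffices to show that each $f\in\bigcap_g(g\Sym+\Mar)$ lies in the span of $\Mar$, $1$ and $\sgn$. Since $gf\in\Sym+\Mar$ for every $g$, the identity
$$\langle v,X\hat f(\pi)v'\rangle=\langle v',X\hat f(\pi)v\rangle\qquad(v,v'\in Z_\pi)$$
holds for all $X=\pi(g)$, and hence for every matrix $X$. Unless $\pi$ is the trivial or sign representation, $\dim Z_\pi\geq2$. Given $v'\in Z_\pi$, choose a nonzero $v\in Z_\pi$ orthogonal to it, and take $X=v(\hat f(\pi)v')^{\mathsf T}$. We obtain $\hat f(\pi)v'=0$, as required.
\end{proof}

\subsection{Social welfare rules}

Remark~\ref{r:lin}(ii) lets us alter an election without changing the score of its Condorcet ranking. If the altered election has a different Condorcet ranking, that ranking must have a smaller score. Repeating this step compares scores in different elections, with no further knowledge of the norm.

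\begin{defn}
A rational distribution $\mu$ is \hl{$\eps$-central} if $\|\mu-\unif\|<\eps$, its Condorcet ranking is $e$, and $|\beta(\mu)-2\kappa(\mu)|<\eps\kappa(\mu)$.
\end{defn}

\begin{prop}\label{prop:compare}
There is $\eps>0$, depending only on $m$, with the following property. Suppose that $\R(\sunam,d^N)$ is a Condorcet rule, and that $\mu,\mu'$ are $\eps$-central distributions with
$$\kappa(\mu)<\kappa(\mu')<(1+\eps)\kappa(\mu),\qquad|\sgn(\mu)|=|\sgn(\mu')|.$$
Then $|e|_{n\mu'}<|e|_{n\mu}$ for all multiples $n$ of some positive integer.
\end{prop}
\begin{proof}
Choose a sequence $e=g_0,g_1,\dots,g_J$ that visits every element of $G$, in which consecutive rankings differ by an adjacent swap. We can choose the parity of $J$ so that $\sgn(g_J\mu')=\sgn(\mu)$. Fix one sequence of each parity in advance, so that all implied constants below depend only on $m$. Let $(\kappa_j,\beta_j)$, $0\leq j\leq J$, be equally spaced points from $(\kappa(\mu),\beta(\mu))$ to $(\kappa(\mu'),\beta(\mu'))$.

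For $1\leq j\leq J$ we first construct a rational margin matrix $P^j$, of size $O(\eps)$ and with Condorcet ranking $g_j$, such that
\begin{equation}\label{eq:link}
(g_l\kappa)(P^j)=\kappa_l,\qquad(g_l\beta)(P^j)=\beta_l\qquad(l=j-1,\,j).
\end{equation}
Renaming the candidates, we may suppose for this construction that $g_j=e$ and $g_{j-1}=\sigma=(i\ \ i+1)$. Set $P^j_{i,i+1}=h:=(\kappa_j-\kappa_{j-1})/2>0$. We need the other entries $P^j_{ab}$, $a<b$, to be positive, with
$$\sum P^j_{ab}=\kappa_j-h,\qquad\sum P^j_{ab}\,\bigl(b-a,\ \sigma(b)-\sigma(a)\bigr)=(\beta_j-h,\ \beta_{j-1}+h).$$
The points $(b-a,\sigma(b)-\sigma(a))$ include $(1,2)$ and $(2,1)$. They also include either $(m-1,m-1)$, or both $(m-1,m-2)$ and $(m-2,m-1)$. Since $m\geq4$, the point $(2,2)$ is interior to their convex hull. The target $(\beta_j-h,\beta_{j-1}+h)/(\kappa_j-h)$ is rational and within $O(\eps)$ of $(2,2)$. For small $\eps$ it is therefore a convex combination of all these points with positive rational weights. This gives $P^j$, whose entries are bounded by $\kappa_j=O(\eps)$.

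Let $P^0$ and $P^{J+1}$ be the margin matrices of $\mu$ and $g_J\mu'$. For $0\leq j\leq J$, the difference $P^{j+1}-P^j$ is annihilated by $g_j\kappa$ and $g_j\beta$, by \eqref{eq:link}. By Remark~\ref{r:lin}(iii) and Proposition~\ref{prop:fourier}(i), it is the margin matrix of some $y_j\perp g_j\Sym$. The vector $g_J\mu'-\mu-\sum_jy_j$ is orthogonal to $\Mar$, $1$ and $\sgn$. Since our sequence visits all of $G$, Proposition~\ref{prop:fourier}(ii) expresses this vector as $\sum_jz_j$ with $z_j\perp g_j\Sym+\Mar$. All these subspaces are defined over the rationals. We can thus choose $y_j$ and $z_j$ using fixed rational linear maps, so they are rational and of size $O(\eps)$.

Put $\mu_0=\mu$ and $\mu_{j+1}=\mu_j+y_j+z_j$. For small $\eps$ these are rational distributions, $\mu_j$ has margin matrix $P^j$, and $\mu_{J+1}=g_J\mu'$. Let $n$ be any common denominator. Remark~\ref{r:lin}(ii) and the Condorcet property give
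$$|g_j|_{n\mu_j}=|g_j|_{n\mu_{j+1}}>|g_{j+1}|_{n\mu_{j+1}}\qquad(0\leq j<J).$$
Finally, $|g_J|_{n\mu_J}=|g_J|_{n\mu_{J+1}}=|e|_{n\mu'}$.
\end{proof}

\begin{thm}\label{thm:rigid}
For each $m\geq4$ there is a neighbourhood $U_m$ of the uniform distribution with the following property. Let $d^N$ be admissible, and suppose that $R=\R(\sunam,d^N)$ is a Condorcet rule.
\begin{enumerate}[(i)]
\item The metric $d$ is a strictly increasing function of $d_K$.
\item If $R$ is homogeneous, then $R(E)\subseteq\Kem(E)$ for every election $E$ with distribution in $U_m$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $\eps$ from Proposition~\ref{prop:compare}. Since $1<2<m-1$, there is a rational margin matrix $P^*$ with Condorcet ranking $e$ such that $\kappa(P^*)=1$ and $\beta(P^*)=2$. Adding to $\unif$ the element of $\Mar$ whose margin matrix is a small rational positive multiple of $P^*$ gives an $\eps$-central distribution $\mu^*$. It satisfies $\sgn(\mu^*)=0$.

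(i) Suppose that $\inv(\tau')\leq\inv(\tau)$ but $w(\tau')>w(\tau)$. Then $\tau\neq e$. Choose an integer $q\geq1$ with $qw(\tau')\geq(q+1)w(\tau)$, and put $v=\delta_e+q\delta_{\tau'}-(q+1)\delta_\tau$, where $\delta_\rho$ is the unit mass at $\rho$. Then $\kappa(v)>0$. For small rational $t>0$, Proposition~\ref{prop:compare} applies to $\mu=\mu^*-tv$ and $\mu'=\mu^*+tv$. Hence $|e|_{n\mu'}<|e|_{n\mu}$ for some $n$ with $tn$ an integer. However, the vector of distances to $e$ in $n\mu'$ arises from that in $n\mu$ by replacing blocks of $q+1$ entries $w(\tau)$ by blocks $(0,w(\tau'),\dots,w(\tau'))$. Averaging each new block gives $|e|_{n\mu'}\geq|e|_{n\mu}$, a contradiction. Thus $d$ is a nondecreasing function of $d_K$.

For $0\leq i<\binom m2$, choose $\rho,r,r'$ with $d_K(\rho,r)=i$, $d_K(r,r')=1$ and $d_K(\rho,r')=i+1$. The election consisting of these three votes has Condorcet ranking $r$. If $d(\rho,r)=d(\rho,r')$, then $r$ and $r'$ have equal scores. So the function is strictly increasing.

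(ii) Let $\Len\subseteq\Sym$ be the space of functions of $\inv$. It contains $1$, $\sgn$ and $\kappa$. It does not contain $\beta$, which takes different values on $2143\cdots$ and $2314\cdots$ (with the remaining candidates in order). Thus $\Len\cap\Mar$ is spanned by $\kappa$. By Remark~\ref{r:lin}(iii), there is a rational linear map $\nu\mapsto\bar\nu$, fixing $\unif$, such that $\bar\nu-\nu\perp\Len$ and $\bar\nu$ has margin matrix $\kappa(\nu)P^*$. This map preserves $\kappa$ and $\sgn$, and by (i) it preserves the score of $e$. If $\nu$ is a rational distribution close to $\unif$ with $\kappa(\nu)>0$, then $\bar\nu$ is $\eps$-central.

Let $E$ have distribution $\mu$ close to $\unif$, and let $r\notin\Kem(E)$ and $r'\in\Kem(E)$. Put $\nu=r^{-1}\mu$ and $\nu'=r'^{-1}\mu$. Then $|\sgn(\nu)|=|\sgn(\nu')|$ and $\kappa(\nu)<\kappa(\nu')$. Also $\kappa(\nu')>0$, since $\kappa(g^{-1}\mu)$ has mean zero over $g\in G$ and is not constant. If necessary, modify $\nu$ by transferring a rational amount of mass from a fixed even permutation $\tau\neq e$ to $e$, so that
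$$\kappa(\nu)<\kappa(\nu')<(1+\eps)\kappa(\nu).$$
The amount is $O(\|\mu-\unif\|)$. The transfer preserves $\sgn(\nu)$ and does not increase the score of $e$. Proposition~\ref{prop:compare} now applies to $\bar\nu$ and $\bar\nu'$, and gives $|r'|_{kE}<|r|_{kE}$ for some $k$. Hence $r\notin R(kE)=R(E)$. The closeness to $\unif$ that we required depends only on $m$.
\end{proof}

\subsection{Social choice rules}

In \cite{EFS2015} the consensus $\sunam$ is also used to define social choice rules, by electing the first candidate of each ranking in $\R(\sunam,d^N)(E)$. We denote this rule by $\R^{\mathrm{top}}(\sunam,d^N)$. In particular, $\R^{\mathrm{top}}(\sunam,d_K^1)$ is \hl{Kemeny's social choice rule}. The Condorcet property now constrains only the first place, so a separate argument is needed.

\begin{prop}\label{prop:top}
Let $1\leq p<\infty$. If $\R^{\mathrm{top}}(\sunam,d^p)$ is a Condorcet rule, then the $p$th power of $d$ is a positive multiple of $d_K$.
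\end{prop}
\begin{proof}
Put $f(\tau)=-w(\tau)^p$, so that $f\in\Sym$. The optimal rankings at $\mu$ are the $r$ maximizing $(rf)(\mu)$. Neither they nor the majority relation change when $\mu$ is scaled by a positive number or shifted by a constant. Hence, for every rational $\mu\in\reals^G$ with a Condorcet winner, all optimal rankings begin with that winner.

Let $H$ be the subgroup of all $h\in G$ with $hf-f\in\Mar$. Choose a rational $z\perp\Mar$ such that $(gf)(z)\neq(g'f)(z)$ whenever $gH\neq g'H$. After renaming the candidates in $z$, the optimal rankings at $z$ are exactly the elements of $H$. Small perturbations of $z$ now show the following: if a rational margin matrix $P$ has Condorcet winner $a$, then every $h\in H$ maximizing $(hf-f)(P)$ has $h(1)=a$.

Fix $a\neq b$. Choose a rational $P$ in which $a$ and $b$ tie and beat all others. By avoiding finitely many proper subspaces of the hyperplane $P_{ab}=0$, we can ensure for $h,h'\in H$ that $(hf-h'f)(P)=0$ only if $hf-h'f$ is a multiple of $M_{ab}$. Perturbing $P_{ab}$ in each direction gives maximizers $h,h'$ at $P$ with $h(1)=a$, $h'(1)=b$ and $hf-h'f=\lambda M_{ab}$, where $\lambda>0$. With $g=h^{-1}h'$ and $j=g(1)$, this becomes
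\begin{equation}\label{eq:wall}
f-gf=\lambda M_{1j}.
\end{equation}

We claim that $g$ is $(1\ 2)$ or $(1\ m)$. The function
$$\tau\mapsto f(\tau)-f(g^{-1}\tau)-f(\tau g)+f(g^{-1}\tau g)$$
lies in $\Sym$, and by \eqref{eq:wall} it equals $2\lambda\Psi(\tau^{-1}(1),\tau^{-1}(j))$. Here $\Psi(u,v)$ is the sign of $v-u$ if $g^{-1}$ reverses the order of $u$ and $v$, and is $0$ otherwise. Thus
$$\Psi(\tau(1),\tau(j))=\Psi(\tau^{-1}(1),\tau^{-1}(j))\qquad(\tau\in G).$$
Let $u,v\notin\{1,j\}$. If $u\neq v$, the cycle $\tau=(1\ u\ j\ v)$ gives $\Psi(u,v)=\Psi(v,u)$, so both are $0$. Whether or not $u=v$, a permutation taking $u,1,j$ to $1,j,v$ gives $\Psi(j,v)=\Psi(u,1)$. This common value is therefore independent of $u$ and $v$, and is $0$ or $-1$. If it is $0$, then $g^{-1}$ reverses only the pair $\{1,j\}$, and $g=(1\ 2)$. If it is $-1$, then $j=m$, and $g^{-1}$ moves both $1$ and $m$ across all other elements while preserving the order of those elements. Then $g=(1\ m)$, proving the claim.

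In both cases $H$ contains $hgh^{-1}=(a\ b)$. As $a$ and $b$ were arbitrary, $H=G$. Averaging over $G$ shows that $f$ differs from a constant by an element of $\Sym\cap\Mar$. By Proposition~\ref{prop:fourier}(i),
$$f=\text{constant}+\sum_{u<v}W_{uv}M_{uv},\qquad W_{uv}=A+B(v-u).$$
We have $2W_{12}=f(e)-f((1\ 2))>0$. If $g=(1\ m)$, then comparing coefficients in \eqref{eq:wall} gives $2W_{1m}=\lambda>0$ and $W_{12}+W_{2m}=0$. This is impossible, since $W_{2m}$ lies between $W_{12}$ and $W_{1m}$. So $g=(1\ 2)$, and \eqref{eq:wall} gives $W_{13}=W_{23}$. Hence $B=0$ and $A>0$. Since $f(e)=0$, we conclude that $f=-2A\inv$.
\end{proof}

\section{Characterizations of Kemeny's rule}\label{s:kemeny}

Kemeny's rule is a homogeneous Condorcet rule. It is also decisive, because if $r\in\Kem(E)$, then adding the single vote $r$ to $kE$ makes $r$ the unique outcome. We can now prove converse statements.

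\begin{thm}\label{thm:main}
Let $m\geq4$, let $d^N$ be admissible, and let $\cons$ be $\sunam^s$, $\sunam^{(\alpha,s)}$ or $\cond^s$. Suppose that $R=\R(\cons,d^N)$ is a homogeneous, decisive Condorcet rule. Then $\cons=\sunam$, the metric $d$ is a strictly increasing function of $d_K$, and the following hold.
\begin{enumerate}[(i)]
\item $R(E)\subseteq\Kem(E)$ whenever the distribution of $E$ lies in the neighbourhood $U_m$ of $\unif$.
\item If adding one copy of every ranking never changes the output of $R$, then $R(E)\subseteq\Kem(E)$ for all $E$. This applies in particular if $R$ depends only on the margins.
\item If $N=\ell^p$ with $1\leq p<\infty$, then $R=\Kem$.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem~\ref{thm:size} and Proposition~\ref{prop:reduce} give $\cons=\sunam$. Theorem~\ref{thm:rigid} gives the statement about $d$, and (i). Adding enough copies of every ranking brings any election into $U_m$ without changing its Kemeny rankings, which proves (ii).

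In (iii), the $p$th powers of the scores are additive over votes. By neutrality, a copy of every ranking contributes equally to all of them, so (ii) applies. If $r\in\Kem(E)$, then $R$ must therefore return $r$ when the vote $r$ is added to $kE$. Dividing the $p$th powers of the scores by $k$ and letting $k\to\infty$ shows that $r\in R(E)$.
\end{proof}

\begin{remark}
Suppose that the votes are independent and uniformly random. With probability tending to $1$ as $n\to\infty$, the distribution lies in $U_m$ and the Kemeny ranking is unique. On this event, all rules covered by Theorem~\ref{thm:main} return that same ranking.
\end{remark}

The next result covers the four consensuses used for social choice rules in \cite{EFS2015}. It does not assume decisiveness.

\begin{thm}\label{thm:single}
Let $m\geq4$, let $d$ be a neutral metric and let $1\leq p<\infty$. Let $R$ be $\R^{\mathrm{top}}(\sunam,d^p)$, or $\R(\cons,d^p)$ with $\cons$ equal to $\wunam$, $\sunam^{(\alpha,1)}$ or $\cond$. Then $R$ is a homogeneous Condorcet rule if and only if it is Kemeny's social choice rule.
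\end{thm}
\begin{proof}
Corollary~\ref{cor:lp} excludes $\cond$, and Proposition~\ref{prop:reduce} excludes $\wunam$ and $\sunam^{(\alpha,1)}$. Proposition~\ref{prop:top} identifies the remaining case. Conversely, Kemeny's social choice rule is clearly homogeneous. It is a Condorcet rule because moving a Condorcet winner up to the top of a ranking strictly reduces the score of that ranking.
\end{proof}

The following examples show the role of the hypotheses in Theorem~\ref{thm:main}.

\begin{eg}[homogeneity]\label{eg:vrr}
The voter replacement rule is a decisive Condorcet rule. To check decisiveness, take a large election with distribution in a given open set, and a winner $a$ with positive score. Move $a$ to the top of one of the votes changed by an optimal repair. This lowers the score of $a$. It lowers no other score, since every other candidate remains below all those who were above it. So $a$ becomes the unique winner.
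\end{eg}

\begin{eg}[decisiveness]
The rule $\R(\cond,d_K^\infty)$ of \cite{EFS2011} is a homogeneous Condorcet rule. The score of $a$ is the least $t$ such that raising $a$ by $t$ places in each vote, or to the top if that is nearer, makes it the Condorcet winner. Cloning does not change this number.
\end{eg}

\begin{eg}[three candidates]
The bound $m\geq4$ is sharp, because for $m=3$ the voter replacement rule is also homogeneous. Let $D_1\geq D_2$ be the margins of the two opponents over $a$. At least $(D_1+D_2)/2$ votes rank $a$ last. If $D_1>0$, changing these votes first shows that $a$ has score $\lfloor D_1/2\rfloor+1$. If $D_1=0$, the score is $1$, unless the votes are divided equally between $bac$ and $cab$, in which case $b$ and $c$ win. Apart from elections of this last form, the rule therefore elects the candidates with least $D_1$. Both descriptions are unaffected by cloning.
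\end{eg}

\begin{eg}[breaking ties]
The inclusion in Theorem~\ref{thm:main}(i) can be strict. Take $d=d_K$ and $N_n=\|\cdot\|_1+\eps_n\|\cdot\|_2$, with $\eps_n>0$ sufficiently small. Then $\R(\sunam,d^N)$ selects, among the Kemeny rankings, those with least sum of squared distances to the votes. This is a homogeneous, decisive Condorcet rule. Take many copies of every ranking, plus one pair of opposite votes. Kemeny's rule returns all rankings, whereas this rule returns neither of the two extra votes.
\end{eg}

\section{Conclusions and future work}\label{s:conc}

With four or more candidates, the failure of homogeneity in Dodgson's rule cannot be blamed on the decision to count adjacent swaps. Every admissible votewise distance to the Condorcet consensus either shares this failure or produces an open set of ties. Among the unanimity and qualified majority consensuses, the Condorcet property leads back to strong unanimity and the inversion metric.

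Two gaps remain in the description for general norms. We have not determined whether the inclusion in Theorem~\ref{thm:main}(i) holds for all elections without the extra hypothesis in (ii). The proof of Proposition~\ref{prop:compare} needs a supply of votes of every type, so it does not reach the boundary of the simplex. Also, Proposition~\ref{prop:top} relies on additivity, and we do not know which Condorcet rules have the form $\R^{\mathrm{top}}(\sunam,d^N)$ for other norms.

Our arguments use both neutrality and symmetry of the metric on rankings. It would be interesting to know what happens for the asymmetric distances allowed in \cite{HW}, and for the qualified Condorcet consensuses defined there, which require a supermajority in each pairwise contest.

\end{document}
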